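\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\en}[1]{\mathbb{H}(#1)}
\newcommand{\mi}[1]{\mathbb{I}(#1)}
\newcommand{\ds}{\mathcal{D}}
\newcommand{\pa}{p_{\alpha}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Counting Proof of the Extended Fano Inequality\\ for Membership Inference Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack tries to tell which records were used to train a model. Jha et al.\ bounded from below the probability that such an attack makes more than $\alpha$ errors, in terms of the mutual information between the training data and the model's outputs. We prove their theorem in full by counting one set. The true membership vector is paired with a random decoy, drawn so that at least one of the two is always close to the attacker's guess. The entropy of this pair is at most the logarithm of the number of possible pairs, and that inequality rearranges to the theorem.
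\end{abstract}

\section{Introduction}

The outputs of a trained model can reveal which records it was trained on. A procedure that extracts this information is called a membership inference attack (MIA)~\cite{shokri}. Jha et al.~\cite[Theorem~1]{jha} showed that if the outputs leave enough uncertainty about the training set, then every attack is likely to misclassify many records.

Their theorem is a Fano inequality for approximate recovery, and it also follows from an earlier result of Duchi and Wainwright~\cite{dw}. The existing proofs of such inequalities that we know follow one of two plans. The first splits an entropy into three terms and bounds each separately. The second changes measure: it compares the true law with a reference law, using data processing for relative entropy or a variational inequality. This paper contributes the following.

\begin{itemize}
\item We prove the theorem with neither the splitting nor a change of measure. The only entropy inequality needed is the most basic one: a variable with at most $M$ values has entropy at most $\log M$. It is applied once, and its one-line proof is included.
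\item We show that this economy loses nothing. The proof keeps the constants of~\cite{jha} and covers arbitrary laws of the training set, arbitrary outputs and randomized attacks. It also shows directly that the additive constant $1$ in the bound is optimal.
\end{itemize}

The inequalities proved here are known, and so is the general device of enlarging a random variable by uniform randomness. To our knowledge, the decoy construction and the resulting proof are new. Section~\ref{sec:related} compares it with the shortest earlier proofs.

\section{Result Summary}

\noindent\textbf{Attacker Model:} We use the model of~\cite{jha}. A fixed data set $\ds$ has $N=|\ds|$ records. The training set $D\subseteq\ds$ is random, with any distribution, and $X\in\{0,1\}^N$ is its indicator vector. The attacker sees the outputs or activations $Y$ of the model, which may be discrete or continuous, and returns a guess $A\in\{0,1\}^N$. The attack may be randomized, but it observes only $Y$. That is, $A$ and $D$ are conditionally independent given $Y$.

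\medskip
\noindent\textbf{Probability of Failure:} For an integer $0\le\alpha<N$, let $\pa$ be the probability that $A$ and $X$ differ in more than $\alpha$ positions. Put
\[
V=\binom N0+\dots+\binom N\alpha<2^N .
\]
Logarithms are to base $2$. The bound to be proved is
\[
\pa\ \ge\ \frac{\en D-\mi{D;Y}-1-\log V}{N-\log V}.
\]
The restriction $\alpha<N$ only excludes a zero denominator.

\medskip
\noindent\textbf{Key Observation:} An attack that never failed would confine $X$ to a known set of $V$ vectors, and counting would bound the entropy of $X$. Any attack can be made infallible by adding a second target, placed near the guess whenever the guess misses $X$. The entropy of this decoy supplies the terms containing $\pa$. The constant $1$ records which of the two targets was hit.

\section{Theoretical Bound on MIA Success using a Decoy}
\label{sec:proof}

Write $C=\{0,1\}^N$, and let $B(a)\subseteq C$ be the set of vectors that differ from $a$ in at most $\alpha$ positions. Then $|B(a)|=V$ and $\pa=\Pr(X\notin B(A))$.

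For a finite-valued $U$ and an arbitrary $Z$, conditional entropy is defined by $\en{U|Z}=-\mathbb E\log P(U|Z)$, where $P(\cdot|Z)$ is the conditional mass function. The attacker model says that $P(x|Y,A)=P(x|Y)$, and $X$ is a relabeling of $D$. Hence, by the definitions alone,
\begin{equation}\label{eq:model}
\en{X|Y,A}=\en{D|Y}=\en D-\mi{D;Y}.
\end{equation}

\subsection{The Counting Bound}

We need one identity and one inequality, both classical~\cite{shannon}. The identity is the chain rule
\[
\en{X,W|Z}=\en{X|Z}+\en{W|X,Z},
\]
obtained by taking expected logarithms in $P(x,w|Z)=P(x|Z)\,P(w|x,Z)$. The inequality is the following.

\begin{lemma}[Counting bound]\label{lem:count}
If, for each value of $Z$, the variable $U$ has at most $M$ possible values, then $\en{U|Z}\le\log M$.
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_m$ be the nonzero probabilities of $U$ given a value of $Z$. By concavity,
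$\sum_i\pi_i\log(1/\pi_i)\le\log\sum_i\pi_i/\pi_i=\log m\le\log M$. Average over $Z$.
\end{proof}

\subsection{Application of the Counting Bound to MIA Success}

\begin{theorem}[Jha et al.~\cite{jha}]\label{thm:main}
For every attack that labels all $N$ records of $\ds$ and observes only $Y$, the probability of more than $\alpha$ errors satisfies
\[
\pa\ \ge\ \frac{\en D-\mi{D;Y}-1-\log V}{N-\log V}.
\]
\end{theorem}

\begin{proof}
Given $(X,Y,A)$, draw a decoy $W$ uniformly from $C$ if $X\in B(A)$, and uniformly from $B(A)$ otherwise. Thus $\en{W|X,Y,A}=(1-\pa)N+\pa\log V$.

At least one of $X$ and $W$ lies in $B(A)$, so for each value of $(Y,A)$ the pair $(X,W)$ has at most $2\cdot V\cdot 2^N$ possible values. By the chain rule and Lemma~\ref{lem:count},
\[
\en{X|Y,A}+(1-\pa)N+\pa\log V\ =\ \en{X,W|Y,A}\ \le\ 1+\log V+N .
\]
Canceling $N$ gives $\pa(N-\log V)\ge\en{X|Y,A}-1-\log V$, which by~\eqref{eq:model} is the claim.
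\end{proof}

The proof is complete, and nothing below is needed for it. The set that it counts also yields an extremal example.

\begin{example}[The constant $1$ is optimal]\label{ex:tight}
Put $q=V/2^N$. Given $A=a$, the pair $(X,W)$ lies in
\[
K(a)=\bigl(B(a)\times C\bigr)\cup\bigl(C\times B(a)\bigr),
\]
which has exactly $2V2^N-V^2=(2-q)V2^N$ elements. The same proof therefore gives Theorem~\ref{thm:main} with $\log(2-q)$ in place of $1$, a known refinement~\cite[Eq.~(11)]{gms}.

Now let $Y$ be constant, let $A=0$, and draw $(X,W)$ uniformly from $K(0)$. Given $X$, the vector $W$ is uniform on $C$ if $X\in B(0)$ and uniform on $B(0)$ otherwise, so it is the decoy of the proof. Since $\en{X,W}=\log|K(0)|$, the refined bound holds with equality. For $\alpha=0$ we have $\log(2-q)\to1$ as $N\to\infty$. Hence no smaller absolute constant can replace $1$ in Theorem~\ref{thm:main}.
\end{example}

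\section{Related Work}
\label{sec:related}

We describe each earlier method as it applies to Theorem~\ref{thm:main}. Several published proofs end with a data processing step from $A$ to $Y$. Conditioning on $(Y,A)$ as in~\eqref{eq:model} would remove that step from them too, so we leave it out of the comparison.

\subsection{Proofs by Splitting the Entropy}

Jha et al.~\cite{jha} adapt the textbook proof~\cite{ct} of Fano's inequality~\cite{fano}. The same method gives the distance-based inequality of Duchi and Wainwright~\cite[Proposition~1]{dw} and the list-decoding inequality in~\cite[Appendix~3.E]{rs}; see~\cite{sc} for a survey. One introduces the failure indicator $E$ and expands $\en{E,X|A}$ in two ways to get
\[
\en{X|A}=\en{E|A}+(1-\pa)\,\en{X|E=0,A}+\pa\,\en{X|E=1,A}.
\]
Each of the three terms then needs its own counting bound, two of them under laws conditioned on success or failure. The decoy proof uses one expansion and one counting bound, and never considers the law of $X$ given success or failure.

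\subsection{Proofs by Change of Measure}

Short proofs through relative entropy are given by Han and Verd\'u~\cite{hv}, Braun and Pokutta~\cite{bp}, and Gerchinovitz, M\'enard and Stoltz~\cite{gms}. Liu, Fan and G\"und\"uz~\cite[Section~VII]{lfg} apply the method to approximate recovery of uniform membership bits. In our setting, let $P$ be the law of $(X,Y,A)$, and let $Q$ be the law in which $X$ is replaced by an independent uniform vector. Then
\[
N-\en{X|Y,A}=\KL(P\|Q)\ \ge\ (1-\pa)\log\frac{1-\pa}{q}+\pa\log\frac{\pa}{1-q}\ \ge\ (1-\pa)\log\frac1q-1 .
\]
This rests on the data processing theorem for relative entropy, followed by a separate estimate of the binary divergence. The decoy proof needs neither.

The closest earlier argument is variational. One applies the Donsker--Varadhan inequality to $c$ times the indicator of success, computes its exponential moment under $Q$, and chooses $c=\log(1/q)$. The resulting bound and this choice of $c$ appear in~\cite[Eq.~(22)]{lfg}. Equivalently, one applies Gibbs' inequality with weights proportional to $1/V$ on $B(A)$ and to $2^{-N}$ elsewhere, in the spirit of Gallager's proof of Fano's inequality~\cite[Section~4.3]{gallager}.

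That argument also uses convexity only once, and summing out $W$ in our proof recovers it. Our gain over it lies in what must be known and chosen, more than in length. Gibbs' inequality is replaced by its uniform special case. The reference law, the choice of weights and their normalization are replaced by the remark that one of two points lies in a ball.

Replacing weights by equally likely copies is an old idea. Shannon uses it in his characterization of entropy~\cite[Appendix~2]{shannon}, and it is the standard ``blowup trick'' of entropy arguments in combinatorics (see, e.g.,~\cite[Section~9]{jk}). The decoy is a blowup in which the cube and the ball themselves index the copies. Their sizes are exactly the multiplicities required, so no rounding or approximation arises.

\subsection{Other Fano-Type Bounds}

Baraud~\cite{baraud} gives a very short proof of an analogue of Fano's lemma. It treats exact recovery under a uniform prior and has a different additive constant, so as stated it does not give Theorem~\ref{thm:main}. In the privacy literature, Fano's inequality is applied to membership attacks by Haghifam et al.~\cite[Appendix~A]{hnkrd} and to data reconstruction by Guo, Sablayrolles and Sanjabi~\cite{gss}.

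\section{Broader Applicability of the Decoy}

The earlier methods also give a sharper inequality containing the binary entropy $h(\pa)$. So does the decoy. For positive integers $s,t$, draw $W$ uniformly from $\{1,\dots,s\}$ if $X\in B(A)$, and from $\{1,\dots,t\}$ otherwise. Counting pairs as before gives
\[
\en{D|Y}+(1-\pa)\log s+\pa\log t\ \le\ \log\bigl(sV+t(2^N-V)\bigr).
\]
This inequality is unchanged when $s$ and $t$ are multiplied by a common positive factor. It therefore holds for positive rationals, and by continuity for positive reals. Take $s=(1-\pa)/V$ and $t=\pa/(2^N-V)$, as a limit if one of them is zero. The right side vanishes, leaving
\[
\en{D|Y}\ \le\ h(\pa)+(1-\pa)\log V+\pa\log(2^N-V).
\]
This is the Duchi--Wainwright inequality for the Hamming cube. At $\alpha=0$ it is Fano's original inequality.

\section{Conclusions and Future Work}

The bound of Jha et al.\ is the counting bound for a single random pair, the membership vector and its decoy. The uniform law on the set of possible pairs shows that its additive constant cannot be lowered. This is tightness in the worst case only. How close the bound comes to the error of the best attack on a trained network, a question suggested by~\cite{jha}, is not addressed here.

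\section*{Ethical and Broader Impact}

This paper introduces no attack and uses no data. The decoy exists only in the analysis and is not a defense. Theorem~\ref{thm:main} concerns the total number of errors over a data set, and should not be read as a privacy guarantee for any one record.

\end{document}
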